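# ASYMPTOTICALLY OPTIMAL WASSERSTEIN BOUNDS FOR LANGEVIN DYNAMICS WITH POTENTIALS CONVEX AT LARGE DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Langevin diffusion, in any dimension, for a potential that has an $M$-Lipschitz gradient and is $m$-strongly convex at distances larger than $R$. Put $\Lambda=(1-m/M)^2MR^2$ and $\lambda_*=(M/\pi)e^{-\Lambda/16}$. For fixed $m/M\in(0,1)$ and $\Lambda\to\infty$, we find the best worst-case prefactor in the 2-Wasserstein convergence to equilibrium at rate $\theta\lambda_*$. It is asymptotic to $\sqrt{\Lambda/(2\log\Lambda)}$ for $0\le\theta<1/2$, equals $\exp\{(\theta-1/2+o(1))\Lambda/16\}$ for $1/2\le\theta<1$, and is infinite for $\theta>1$. For the $q$-Wasserstein distance between two arbitrary solutions, $1<q<\infty$, it is $\exp\{(1-1/q+o(1))\Lambda/16\}$ for every $0\le\theta<1$.

**Keywords:** Langevin diffusion; Wasserstein distance; lower bound; reflection coupling

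**2020 MR Subject Classification:** 60H10; 60J60; 65C05

## 1 Introduction

A standard way to sample from a density $p^*\propto e^{-U}$ on $\mathbb R^d$ is to follow the diffusion

$$dx_t=-\nabla U(x_t)dt+\sqrt2\,dB_t. \tag{1.1}$$

Write $\Phi_t\mu$ for the law of $x_t$ when $x_0\sim\mu$. If $U$ is strongly convex, $\Phi_t$ contracts every Wasserstein distance $W_q$. If $U$ is strongly convex only at distances larger than $R$, the distance may grow before it decays. A convergence bound then has two constants, a rate and a prefactor.

In this setting, Eberle [1] proves exponential contraction in $W_1$ by reflection coupling, which Chen and Wang [2] had used to bound spectral gaps. Cheng et al. [3] turn this into guarantees for sampling algorithms. Luo and Wang [4] treat $W_q$ with $q>1$, but their bounds are not linear in the initial distance. Huang [5, Proposition 3.1] states the linear bound

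$$W_2(\Phi_t\mu,p^*)\le\sqrt2\,e^{MR^2/16}\exp\left\{-e^{-MR^2/8}\min\{8/R^2,m\}\,t\right\}W_2(\mu,p^*). \tag{1.2}$$

The proof there omits the Itô correction $8\,dt$ for the squared distance under reflection, so we do not rely on it. Our results imply (1.2) when $m/M$ is fixed and $MR^2$ is large.

Other routes also lead to exponentially large prefactors. Wang [6] obtains convergence to equilibrium in $W_2$ from a log-Sobolev inequality. The resulting prefactor is of the order of the square root of $M$ times the log-Sobolev constant. Monmarché [7] studies contraction between two arbitrary solutions under additional conditions and asks whether it fails at low temperature. Recently Lu [8] proved dimension-free contraction in every $W_q$ at every temperature, with only a lower Hessian bound in place of smoothness. His bound for the square root of the Poincaré constant of the transition laws, from which $W_2$ contraction is derived, has exponential order $\exp\{(1+M/m)MR^2/2\}$.

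We ask two questions about (1.2). First, must the prefactor be exponential in $MR^2$? Second, how large can the rate be, and what prefactor does each rate require?

The answer to the first question is no. With $\Lambda$ and $\lambda_*$ as in the abstract, Proposition 3.1 lowers the prefactor to $(1+o(1))\sqrt{\Lambda/(2\log\Lambda)}$ and raises the rate to nearly $\lambda_*/2$. Proposition 3.2 gives an example showing that this prefactor cannot be improved, even in its leading constant and even at rate zero.

Theorem 3.5 answers the second question. The limiting rate is $\lambda_*$, as the methods of [1, 2] and the Eyring–Kramers formula suggest. However, any fixed fraction of $\lambda_*$ above one half requires an exponential prefactor, and we find its exponent. We also find the exponent when $p^*$ is replaced by a second solution, in which case the prefactor is exponential even at rate zero. All results concern the continuous-time process, with $m/M$ fixed and $\Lambda\to\infty$.

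## 2 Notations, Definitions and Assumptions

Let $0<m<M$ and $R>0$. We use the assumptions of [3, 5], with (A1) in the form given in [3].

(A1) $U\in C^1(\mathbb R^d)$ and $|\nabla U(x)-\nabla U(y)|\le M|x-y|$.

(A2) $\nabla U(0)=0$.

(A3) $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|>R$.

Set $\Lambda=(1-m/M)^2MR^2$ and $\lambda_*=(M/\pi)e^{-\Lambda/16}$. For $\theta\ge0$ and $1<q<\infty$, let $A(\theta)$ and $D_q(\theta)$ be the least constants in $[1,\infty]$ such that

$$W_2(\Phi_t\mu,p^*)\le A(\theta)e^{-\theta\lambda_*t}W_2(\mu,p^*),\qquad W_q(\Phi_t\mu,\Phi_t\nu)\le D_q(\theta)e^{-\theta\lambda_*t}W_q(\mu,\nu).$$

These inequalities must hold for all $d$, all $U$ satisfying (A1)–(A3), all $t\ge0$, and all initial laws with the relevant moment.

By rescaling space and time, **we take $M=1$ until Theorem 3.5**. Put

$$\rho=(1-m)R=\sqrt\Lambda,\qquad H=\rho^2/16,\qquad q'=q/(q-1).$$

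We always assume $\rho$ is large. Constants $c,C>0$ depend only on $m$ and on fixed parameters such as $q$ and $\varepsilon$. Terms $o(1)$ refer to $\rho\to\infty$ and are uniform in $d$, $U$, $t$ and the initial data.

Write $P_tg(x)=\int g\,d\Phi_t\delta_x$, and let $L=\Delta-\nabla U\cdot\nabla$ be the generator. The norm of $L^2(p^*)$ is $\|\cdot\|$, and $|\nabla g|$ is the local Lipschitz constant of $g$. We use four known results.

(K1) *Wang's Harnack inequality* [9]. Let $\ell=d\Phi_t\delta_x/d\Phi_t\delta_y$ and $\beta_t=(1-e^{-2t})^{-1}$. For $\alpha>0$,
$$\int\ell^{1+\alpha}\,d\Phi_t\delta_y\le\exp\{\alpha(1+\alpha)\beta_t|x-y|^2/2\}.$$
For a merely Lipschitz drift, this follows from Girsanov's theorem by pushing one synchronous copy towards the other at speed $2\beta_t|x-y|e^{-s}$ at time $s$.

(K2) *Peyre's inequality* [10]. If $\int g\,d(\nu-p^*)\le N\|\nabla g\|$ for all Lipschitz $g$, then $W_2(\nu,p^*)\le2N$.

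(K3) *Kuwada's duality* [11]. We have $W_q(\Phi_t\mu,\Phi_t\nu)\le NW_q(\mu,\nu)$ for all $\mu,\nu$ if and only if $|\nabla P_tg|\le N(P_t|\nabla g|^{q'})^{1/q'}$ for all bounded Lipschitz $g$.

(K4) *Gaussian inequalities on Wiener space.* Let $|h|_{CM}=(\int|\dot h|^2)^{1/2}$ be the Cameron–Martin norm. By Borell's inequality [12], for each $K>1$ there is $\sigma>0$ such that any event containing $E+\{|h|_{CM}\le\sigma\}$ has probability at least $\min\{K\mathbb P(E),3/4\}$. By the Maurey–Pisier inequality [13], a Lipschitz functional $\xi$ with Cameron–Martin gradient $D\xi$ satisfies $\mathbb E|\xi-\mathbb E\xi|^{q'}\le C\,\mathbb E|D\xi|_{CM}^{q'}$.

Next we construct a distance function. Let

$$k(r)=\begin{cases}-r,&0\le r\le\rho/2,\\ r-\rho,&\rho/2\le r\le R,\\ mr,&r\ge R.\end{cases}$$

For $r=|x-y|>0$ and $e=(x-y)/r$, we have

$$\langle\nabla U(x)-\nabla U(y),e\rangle\ge k(r). \tag{2.1}$$

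The first and third cases are (A1) and (A3). In the second case, apply (A3), extended by continuity, to $y$ and $y+Re$. Then (A1) gives the lower bound $mR-(R-r)=r-\rho$. Note also that $k(r)\ge m(r-\rho)$ for $r\ge\rho$.

Following the method of [1, 2], define

$$\psi(r)=\exp\Big\{\frac14\int_0^rk\Big\},\qquad I(s)=\int_s^\infty\frac{\max(1,u/\rho)}{\psi(u)}\,du,\qquad f(r)=\frac{\lambda_*}4\int_0^r\psi(s)I(s)\,ds.$$

**Lemma 2.1** The function $f$ satisfies the following.

(F1) $f(0)=0$ and $0<\inf f'\le\sup f'\le1$.

(F2) $f(r)\ge c\min(r,1)$ and $f(r)\ge(1-o(1))\min(r/\rho,1)$.

(F3) $f(r)\le(1+o(1))\max(1,r/\rho)$.

(F4) $4f''-kf'\le-\lambda f$ for some $\lambda\le\lambda_*$ with $\lambda=(1-o(1))\lambda_*$.

**Proof of Lemma 2.1** We have $\psi(r)=e^{-r^2/8}$ on $[0,\rho/2]$ and $\psi(r)=e^{-H+(r-\rho)^2/8}$ on $[\rho/2,R]$. For $s\ge R$, direct integration gives $\psi(s)I(s)=4/(m\rho)$, so $f'$ is a positive constant there.

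Since $R-\rho\to\infty$, Gaussian integration gives $I(s)=(1+o(1))\sqrt{8\pi}\,e^H$ uniformly for $s\le\rho/2$. Hence

$$f'(s)=(1+o(1))\,e^{-s^2/8}/\sqrt{2\pi},\qquad 0\le s\le\rho/2.$$

On $[\rho/2,\rho]$ we have $f'\le\psi\le e^{-H/2}$. On $[\rho,\infty)$ the function $\psi$ increases, so $\psi I\le C\rho$ and again $f'\le e^{-H/2}$. As $\int_0^\infty e^{-s^2/8}ds=\sqrt{2\pi}$, these estimates prove (F1)–(F3). Finally, $4f''-kf'=-\lambda_*\max(1,r/\rho)$, so (F3) gives (F4). ∎

From now on, $\lambda$ is the number in (F4), and $[g]=\sup_{x\ne y}|g(x)-g(y)|/f(|x-y|)$. The argument for (C4) below is Conforti's coupling of controlled diffusions [14].

**Lemma 2.2** Let $r=|x-y|$.

(C1) Solve (1.1) from $x$ with noise $B$ and from $y$ with noise $B+h$. Then
$$|x_t-y_t|\le\min\big\{e^t(r+|h|_{CM}),\ \max(r,\rho)+|h|_{CM}/\sqrt m\big\}.$$

(C2) $W_2^2(\Phi_t\delta_x,\Phi_t\delta_y)\le e^{-\lambda t}\big((1+o(1))\rho^2+Cr^2\,\mathbb I[r>\rho]\big)$.

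(C3) $\|\nabla P_tg\|\le e^{-\lambda t}\|\nabla g\|$ for Lipschitz $g$.

(C4) $[\log P_te^g]\le e^{-\lambda t}[g]$ for bounded Lipschitz $g$.

(C5) If $r\le2\rho$ and $T=\rho^{3/2}$, the common part of $\Phi_T\delta_x$ and $\Phi_T\delta_y$ has mass at least $e^{-(1+o(1))H}$.

**Proof of Lemma 2.2** Write $r_t=|x_t-y_t|$.

(C1) By (2.1), $\dot r_t\le-k(r_t)+\sqrt2|\dot h_t|$. Apply Grönwall's inequality to $r_t$ and to $(r_t-\rho)_+$, and then use Cauchy–Schwarz.

For the other claims, couple by reflection until the meeting time $\tau$, and let the processes coincide afterwards. Before $\tau$, the process $r_t$ has drift at most $-k(r_t)$ and martingale part $2\sqrt2\,dB^1_t$, where $B^1$ is a one-dimensional Brownian motion. Thus (F4) gives

$$\mathbb Ef(r_t)\le e^{-\lambda t}f(r). \tag{2.2}$$

(C2) By (F2) and (2.2),
$$\mathbb E\min(r_t,\rho)^2\le(1+o(1))\rho^2e^{-\lambda t}f(r),\qquad\mathbb P(r_t>\rho)\le2e^{-\lambda t}f(r).$$
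The function $G(r)=(r-\rho)_+^2$ satisfies $4G''-kG'\le8\,\mathbb I[r>\rho]-2mG$ almost everywhere. Since $\lambda\le m$, we obtain $\mathbb EG(r_t)\le e^{-\lambda t}(G(r)+Cf(r))$. Now apply Minkowski's inequality to $r_t=\min(r_t,\rho)+(r_t-\rho)_+$ and use (F3).

(C3) For Lipschitz $g$, (F1) and (2.2) give $\operatorname{Var}_{p^*}(P_tg)=O(e^{-2\lambda t})$ as $t\to\infty$. Such functions are dense in $L^2(p^*)$, so the self-adjoint operator $-L$ has spectral gap at least $\lambda$. The claim follows from the spectral theorem.

(C4) Tilt the Wiener measure by $e^{g(x_t)}/P_te^g(x)$ and call the result $Q$. By martingale representation and Girsanov's theorem, $x_s$ acquires an additional adapted drift $a_s$ under $Q$. The relative entropy of $Q$ is
$$\mathcal K=\frac14\mathbb E_Q\int_0^t|a_s|^2ds=\mathbb E_Qg(x_t)-\log P_te^g(x).$$
Run $y_s$ with the same additional drift and the reflected $Q$-Brownian motion. Its path law has relative entropy at most $\mathcal K$ with respect to (1.1) started at $y$. The Gibbs variational inequality gives $\log P_te^g(y)\ge\mathbb E_Qg(y_t)-\mathcal K$. Therefore
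$$\log P_te^g(x)-\log P_te^g(y)\le[g]\,\mathbb E_Qf(r_t).$$
The additional drift cancels in $x_s-y_s$, so (2.2) still applies.

(C5) Let $k^-=\max(-k,0)$ and $S=\min(\tau,T)$. Change measure to $Q$ so that $r_t$ receives the bounded additional drift $-2k^-(r_t)-1$ until time $S$. Its total drift is then at most $-|k(r_t)|-1$. Hence $\mathbb E_QS\le2\rho$ and $Q(\tau\le T)=1-o(1)$.

The function $J(r)=\int_0^rk^-$ satisfies $0\le J\le\rho^2/4$ and $J''\le1$. Itô's formula for $J(r_t)$ gives
$$\mathbb E_Q\int_0^S\big((k^-)^2+k^-\big)(r_t)\,dt\le\rho^2/4+8\rho.$$
The relative entropy of $Q$ is therefore
$$\frac1{16}\mathbb E_Q\int_0^S(2k^-(r_t)+1)^2dt\le H+C\rho.$$
It is also at least $Q(\tau\le T)\log(1/\mathbb P(\tau\le T))-\log2$. Thus $\mathbb P(\tau\le T)\ge e^{-(1+o(1))H}$. ∎

## 3 Main Result

We begin with the polynomial prefactor. The proof splits an optimal coupling into short and long displacements. Short ones are controlled in the dual Sobolev norm of (K2), which the dynamics contracts. Long ones are rare, and their cost is controlled by (C2).

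**Proposition 3.1** Under (A1)–(A3), for every $\mu$ with finite second moment and every $t\ge0$,

$$W_2(\Phi_t\mu,p^*)\le(1+o(1))\frac{\rho}{2\sqrt{\log\rho}}\,e^{-\lambda t/2}\,W_2(\mu,p^*).$$

**Proof of Proposition 3.1** Fix $\varepsilon\in(0,1)$, and choose a constant $T$ with $\beta:=\beta_T\le1+\varepsilon$. Define $K$, $r_*$ and $n$ by

$$K=\rho^{2-\varepsilon},\qquad\log K=\beta(1+2\varepsilon)r_*^2/2,\qquad n=\lceil e^Tr_*\rceil.$$

For $t\le T+1$ the claim follows from (C1), so assume $t>T+1$.

Let $(X,Y)$ be an optimal coupling of $\mu$ and $p^*$. Put $r=|X-Y|$ and $w^2=\mathbb Er^2$. For $0\le j\le n$, start (1.1) from $Y_j=Y+(j/n)(X-Y)$, using one Brownian motion independent of $(X,Y)$. Let $Z_j$ be the position at time $T$. Then $Z_0\sim p^*$, $Z_n\sim\Phi_T\mu$, and $|Z_j-Z_{j-1}|\le e^Tr/n$.

Set $\ell_j=d\Phi_T\delta_{Y_j}/d\Phi_T\delta_Y$ and

$$\Omega=\{r\le r_*,\ \ell_j(Z_j)\le K\text{ for }1\le j\le n\}.$$

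Let $\nu$ be the law of the variable that equals $Z_n$ on $\Omega$ and $Z_0$ otherwise.

*Step 1: the cost of $\Omega^c$.* Condition on $(X,Y)$ with $0<r\le r_*$, and take $\alpha=\varepsilon r_*^2/r^2$. Then $(1+\alpha)r^2\le(1+\varepsilon)r_*^2$. Markov's inequality and (K1) give

$$\mathbb P(\ell_j(Z_j)>K\mid X,Y)\le K^{-\alpha}e^{\alpha(1+\alpha)\beta r^2/2}\le\exp\Big\{-\frac{\varepsilon^2r_*^2}{2}\cdot\frac{r_*^2}{r^2}\Big\}\le e^{-\varepsilon^2r_*^2/2}\,\frac{r^2}{r_*^2}.$$

The last step uses $e^{-bu}\le e^{-b}/u$ for $b,u\ge1$. Since $ne^{-\varepsilon^2r_*^2/2}\to0$, we get $\mathbb P(\Omega^c\mid X,Y)\le r^2/r_*^2$. This bound is trivial when $r=0$ or $r>r_*$. Hence $\mathbb P(\Omega^c)\le w^2/r_*^2$.

By (C1), $|Z_n-Z_0|\le\max(r,\rho)$. Applying (C2) on $\Omega^c$ yields, for $s\ge0$,

$$W_2^2(\Phi_{T+s}\mu,\Phi_s\nu)\le e^{-\lambda s}\Big((1+o(1))\frac{\rho^2}{r_*^2}+C\Big)w^2. \tag{3.1}$$

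*Step 2: the cost of $\Omega$.* Let $g$ be Lipschitz and put $G=(P_1|\nabla g|^2)^{1/2}$, so that $\|G\|=\|\nabla g\|$. By (C1), $|\nabla P_1g|\le eP_1|\nabla g|$. Cauchy–Schwarz and (K1) then give $|\nabla P_1g|(z')\le CG(z)$ whenever $|z-z'|\le1$. On $\Omega$, consecutive points $Z_j$ are at distance at most 1. Therefore

$$\int P_1g\,d(\nu-p^*)=\mathbb E\big[(P_1g(Z_n)-P_1g(Z_0))\mathbb I_\Omega\big]\le\frac{Ce^T}n\sum_{j=1}^n\mathbb E\big[rG(Z_j)\mathbb I_\Omega\big].$$

The truncation of $\ell_j$ and the stationarity of $p^*$ give

$$\mathbb E[G(Z_j)^2\mathbb I_\Omega]\le\mathbb E\int G^2\ell_j\,\mathbb I[\ell_j\le K]\,d\Phi_T\delta_Y\le K\|G\|^2.$$

By Cauchy–Schwarz, $\int P_1g\,d(\nu-p^*)\le C\sqrt K\,w\|\nabla g\|$. Replace $g$ by $P_sg$, and use (C3) and (K2). We obtain

$$W_2(\Phi_{1+s}\nu,p^*)\le C\rho^{1-\varepsilon/2}e^{-\lambda s}w. \tag{3.2}$$

Since $\rho^{1-\varepsilon/2}=o(\rho/r_*)$ and $\lambda(T+1)\to0$, the triangle inequality with (3.1) and (3.2) gives

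$$W_2(\Phi_t\mu,p^*)\le(1+o(1))(\rho/r_*)e^{-\lambda t/2}w.$$

Finally, $r_*^2/\log\rho\to4$ as $\varepsilon\to0$. ∎

Our examples are one-dimensional. To verify the assumptions, we use the following observation: if $U'$ is 1-Lipschitz and $x-U'(x)$ takes its values in an interval of length $\rho$, then

$$U'(x)-U'(y)\ge x-y-\rho\ge m(x-y)\quad\text{for }x-y\ge R. \tag{3.3}$$

The first example has a low barrier followed by a long, almost empty plateau. Mass that is moved just across the barrier then diffuses to the far end of the plateau.

**Proposition 3.2** There are a potential on $\mathbb R$ satisfying (A1)–(A3), a law $\mu\ne p^*$ with finite second moment, and a time $t$ such that

$$W_2(\Phi_t\mu,p^*)\ge(1-o(1))\frac{\rho}{2\sqrt{\log\rho}}\,W_2(\mu,p^*).$$

**Proof of Proposition 3.2** Fix $\varepsilon\in(0,1)$ and set

$$u=\sqrt{(1+\varepsilon)\log\rho},\quad s=2u,\quad a=\sqrt u,\quad b=\rho-4s,\quad z=b+2s,\quad t=\rho^{2+\varepsilon}.$$

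For an interval $J$, let $T_J(x)=\operatorname{dist}(x,\mathbb R\setminus J)$ be the tent function over $J$. Define $U(0)=0$ and

$$U'(x)=T_{[-2s,0]}(x)-T_{[0,2u]}(x)-T_{[b,z]}(x)+(x-z)_+-(-2s-x)_+.$$

Then $U'$ is 1-Lipschitz and $U'(0)=0$. The function $x-U'(x)$ increases from $-2s$ to $z=\rho-2s$, so (3.3) applies. We have $U(x)=-x^2/2$ on $[-s,u]$, $U=-u^2$ on $[2u,b]$, and $U(z)=-u^2-s^2$.

Let $Z=\int e^{-U}$, $J_0=[-s-1,-s]$ and $\eta=p^*(J_0)$. Then

$$\eta\ge e^{s^2/2}/Z=\rho^{2+2\varepsilon}/Z,\qquad p^*([0,b])\le\rho e^{u^2}/Z=o(\eta). \tag{3.4}$$

Write $p^*_J$ for $p^*$ conditioned on $J$, and take $\mu=p^*+\eta(\delta_a-p^*_{J_0})$. Moving the mass from $J_0$ to $a$ shows that

$$W_2^2(\mu,p^*)\le\eta(s+1+a)^2=(1+o(1))\eta s^2. \tag{3.5}$$

The spectral theorem gives $\|P_{t'}g-g\|^2\le t\|g'\|^2$ for $t'\le t$. Consequently, if $g$ vanishes on $J$, then

$$\int g\,d\Phi_{t'}p^*_J\le\big(t\|g'\|^2/p^*(J)\big)^{1/2}. \tag{3.6}$$

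We apply this twice. First, let $g$ rise linearly from 0 to 1 on $[-1,0]$ and be constant on each side. Then $\|g'\|^2\le2/Z$, so $\Phi_tp^*_{J_0}([0,\infty))=o(1)$.

Second, let $g$ fall linearly from 1 to 0 on $[b,b+1]$, and take $J=[z-1,z]$. Then $\|g'\|^2/p^*(J)\le e^{1-s^2}=o(1/t)$. Synchronous solutions preserve order on $\mathbb R$, so (3.6) gives

$$\sup_{t'\le t}\Phi_{t'}\delta_z((-\infty,b])=o(1). \tag{3.7}$$

Now start at $a$. Since $L(x^2)\ge2$ on $(0,z)$, the expected exit time from this interval is at most $z^2/2=o(t)$. The probability of exiting at 0 is

$$\frac{\int_a^ze^U}{\int_0^ze^U}\le C\Big(\int_a^\infty e^{-x^2/2}dx+ue^{-u^2/2}+\rho e^{-u^2}\Big)=o(1).$$

The strong Markov property and (3.7) give $\Phi_t\delta_a((b,\infty))=1-o(1)$.

Since $\Phi_t\mu=p^*+\eta(\Phi_t\delta_a-\Phi_tp^*_{J_0})$, these estimates and (3.4) imply

$$\Phi_t\mu((b,\infty))\ge p^*([0,\infty))+(1-o(1))\eta.$$

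Every coupling of $\Phi_t\mu$ and $p^*$ must therefore move mass $(1-o(1))\eta$ across $[0,b]$. Hence $W_2^2(\Phi_t\mu,p^*)\ge(1-o(1))\eta\rho^2$. Compare with (3.5) and let $\varepsilon\to0$. ∎

To reach rates above $\lambda_*/2$, we prove a bound for two arbitrary solutions. As in Lu [8], we pass through a Poincaré inequality for the transition laws, viewed as mixtures in the manner of [15]. We obtain the sharp exponent by comparing the components through (C5) and using isoperimetry on Wiener space.

**Proposition 3.3** Under (A1)–(A3), for fixed $1<q<\infty$, all $\mu,\nu$ with finite $q$-th moments and all $t\ge0$,

$$W_q(\Phi_t\mu,\Phi_t\nu)\le e^{(1+o(1))H/q'}e^{-\lambda t}\,W_q(\mu,\nu).$$

**Proof of Proposition 3.3** By (C1), we may assume $t\ge1$. For bounded Lipschitz $g$, put

$$N_t(x)=\inf_{a\in\mathbb R}\big(P_t|g-a|^{q'}(x)\big)^{1/q'},\qquad G_t(x)=\big(P_t|\nabla g|^{q'}(x)\big)^{1/q'}.$$

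By (K3), it suffices to prove

$$|\nabla P_tg|\le Ce^{-\lambda t}N_t\qquad\text{and}\qquad N_t\le e^{(1+o(1))H/q'}G_t. \tag{3.8}$$

*Step 1: the first inequality.* Let $u$ be a Borel function with values in $[0,1]$, and let $\eta\in(0,1]$. Put $v=(u+\eta)/(1+\eta)\in[\eta/2,1]$ and $g_0=\log P_1v$. For $r=|x-y|$, Hölder's inequality and (K1) give

$$P_1v(x)\le(P_1v(y))^{\alpha/(1+\alpha)}e^{\alpha\beta_1r^2/2}.$$

Taking $\alpha=1/r$, and also using the range of $v$, we obtain $|g_0(x)-g_0(y)|\le C\log(e/\eta)\min(r,1)$. Thus $[g_0]\le C\log(e/\eta)$ by (F2). Now (C4) and (F1) give

$$|\nabla\log(P_tu+\eta)|\le Ce^{-\lambda t}\log(e/\eta).$$

At a given point $x$, choose $\eta=P_tu(x)$, or let $\eta\to0$ if this value is zero. Then

$$|\nabla P_tu|\le Ce^{-\lambda t}\varphi(P_tu),\qquad\varphi(s)=s\log(e/s).$$

Fix $a$ and write $N=(P_t|g-a|^{q'}(x))^{1/q'}$. Apply the last bound to the indicators of $\{\pm(g-a)>s\}$ and integrate over $s>0$. Since $\varphi$ increases on $[0,1]$, Markov's inequality gives

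$$|\nabla P_tg|(x)\le Ce^{-\lambda t}\int_0^\infty\varphi\big(\min\{1,(N/s)^{q'}\}\big)ds\le Ce^{-\lambda t}N.$$

*Step 2: the second inequality.* By (C1) and the Maurey–Pisier inequality,

$$\big(P_t|g-P_tg(x)|^{q'}(x)\big)^{1/q'}\le Ce^tG_t(x). \tag{3.9}$$

This settles the case $t\le T:=\rho^{3/2}$, because $T=o(H)$. Assume $t>T$.

For $|y-z|\le2\rho$, apply Minkowski's inequality and (3.9) on the common part of $\Phi_T\delta_y$ and $\Phi_T\delta_z$. By (C5),

$$|P_Tg(y)-P_Tg(z)|\le\Gamma\,(G_T(y)+G_T(z)),\qquad\Gamma=e^{(1+o(1))H/q'}.$$

Start (1.1) at $x$, and consider the Wiener functionals

$$\xi=P_Tg(x_{t-T})-a,\qquad\gamma=\Gamma G_T(x_{t-T}),$$

where $a$ is chosen so that $\xi$ has median zero. Take $\sigma$ from (K4) with $K=2^{q'+1}$. By (C1), a shift with $|h|_{CM}\le\sigma$ moves $x_{t-T}$ by at most $2\rho$. Hence

$$|\xi(\omega+h)-\xi(\omega)|\le\gamma(\omega+h)+\gamma(\omega).$$

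For $s>0$, the $\sigma$-enlargement of $E_s=\{\xi>2s,\ \gamma\le s/2\}$ is therefore contained in $\{\xi>s\}\cup\{\gamma>s/2\}$. Put $a_s=\mathbb P(\xi>s)\le1/2$ and $b_s=\mathbb P(\gamma>s/2)$. By (K4), either $K\mathbb P(E_s)\le a_s+b_s$ or $b_s\ge1/4$. In both cases,

$$a_{2s}\le a_s/K+2b_s.$$

Integrate against $q's^{q'-1}ds$. Since $\xi$ is bounded and $K=2^{q'+1}$, the first term on the right can be absorbed, giving $\mathbb E\xi_+^{q'}\le C\mathbb E\gamma^{q'}$. The same argument applies to $-\xi$. By the Markov property,

$$\mathbb E|\xi|^{q'}\le C\mathbb E\gamma^{q'}=C\Gamma^{q'}G_t(x)^{q'}.$$

Finally, (3.9) at time $T$ bounds the $L^{q'}$ norm of $g(x_t)-P_Tg(x_{t-T})$ by $Ce^TG_t(x)$. The triangle inequality completes (3.8). ∎

A symmetric double well supplies the remaining lower bounds.

**Proposition 3.4** Fix $\theta\ge0$ and $1<q<\infty$. Then

$$A(\theta)\ge e^{(\theta-1/2-o(1))H},\qquad D_q(0)\ge e^{(1-o(1))H/q'}.$$

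If $\theta>1$, then $A(\theta)=D_q(\theta)=\infty$ for large $\rho$.

**Proof of Proposition 3.4** Take

$$U(x)=\begin{cases}H-x^2/2,&|x|\le\rho/4,\\(|x|-\rho/2)^2/2,&|x|\ge\rho/4.\end{cases}$$

Here $|x-U'(x)|\le\rho/2$, so (A1)–(A3) hold by (3.3). Also $Z=\int e^{-U}\to2\sqrt{2\pi}$.

*Distance to equilibrium.* Let $\chi$ be the odd function with

$$\chi'(x)=N^{-1}e^{-x^2/2}\,\mathbb I[|x|\le\rho/4],\qquad N=\int_0^{\rho/4}e^{-x^2/2}dx\to\sqrt{\pi/2}.$$

Then $|\chi|\le1$, $|\chi'|\le1$ and $\|\chi\|\to1$. Moreover,

$$\lambda':=\frac{\|\chi'\|^2}{\|\chi\|^2}=\frac{2e^{-H}}{NZ\|\chi\|^2}=(1+o(1))\lambda_*.$$

The law $\mu=(1+\chi)p^*$ satisfies $W_2(\mu,p^*)\le C\rho$. The spectral theorem and Jensen's inequality give

$$\int\chi\,d(\Phi_t\mu-p^*)=\int\chi P_t\chi\,dp^*\ge\tfrac12e^{-\lambda't}. \tag{3.10}$$

The left side is at most $W_1(\Phi_t\mu,p^*)$. This proves the claim for $\theta>1$.

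Let $\bar\chi(y)=\sup_{|z-y|\le1}|\chi'(z)|\le e^{-(|y|-1)_+^2/2}$. Since $U(y)\ge H-y^2/2$, we have $\|\bar\chi\|\le Ce^{-H/2}$. Also,

$$|\chi(x)-\chi(y)|\le2|x-y|^2+|x-y|\,\bar\chi(y).$$

Take $t=H/\lambda'$ and put $w=W_2(\Phi_t\mu,p^*)$. Integrating over an optimal coupling and using (3.10), we find $e^{-H}/2\le2w^2+Ce^{-H/2}w$. Thus $w\ge ce^{-H/2}$, and

$$A(\theta)\ge c\rho^{-1}e^{-H/2}e^{\theta H\lambda_*/\lambda'}=e^{(\theta-1/2-o(1))H}.$$

*Two solutions.* Let $g(x)=\max(-1,\min(x,1))$ and $t=\rho^2$. Then

$$\int gP_tg\,dp^*\ge\|g\|^2-t\|g'\|^2=1-o(1).$$

The function $P_tg$ is odd and bounded by 1, and $p^*(|x|>\rho)=o(1)$. So $P_tg\ge1/2$ somewhere in $[0,\rho]$, while $P_tg(0)=0$. Hence some $x\in[0,\rho]$ has $|\nabla P_tg|(x)\ge1/(2\rho)$.

Fix $\eta\in(0,1)$. On $|y|<\rho/4$ we have $U''=-1$, and on $|y|>\rho/4$ we have $U''=1$ and $U'^2=2U$. It follows that, almost everywhere,

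$$Le^{\eta U}=\eta e^{\eta U}\big(U''-(1-\eta)U'^2\big)\le-\eta e^{\eta U}+C.$$

Since $U(x)\le\rho^2/8\le t$, Itô's formula gives $P_te^{\eta U}(x)\le C$. Therefore

$$P_t|\nabla g|^{q'}(x)=\Phi_t\delta_x([-1,1])\le Ce^{-\eta H}.$$

By (K3), $D_q(0)\ge c\rho^{-1}e^{\eta H/q'}$. Let $\eta\to1$. ∎

We now combine the four propositions and return to general $M$.

**Theorem 3.5** Fix $m/M\in(0,1)$, $\theta\ge0$ and $1<q<\infty$. As $\Lambda=(1-m/M)^2MR^2\to\infty$, the optimal prefactors under (A1)–(A3) at rate $\theta\lambda_*=\theta(M/\pi)e^{-\Lambda/16}$ satisfy

$$A(\theta)=\begin{cases}(1+o(1))\sqrt{\dfrac{\Lambda}{2\log\Lambda}},&0\le\theta<\frac12,\\[3mm]\exp\Big\{\big(\theta-\frac12+o(1)\big)\dfrac\Lambda{16}\Big\},&\frac12\le\theta<1,\end{cases}$$

and

$$D_q(\theta)=\exp\Big\{\Big(1-\frac1q+o(1)\Big)\frac\Lambda{16}\Big\},\qquad0\le\theta<1.$$

For $\theta>1$, both are infinite once $\Lambda$ is large. The same statements hold if the dimension is restricted to any given $d\ge1$.

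**Proof of Theorem 3.5** Recall that $\rho/(2\sqrt{\log\rho})=\sqrt{\Lambda/(2\log\Lambda)}$ and $H=\Lambda/16$. Both $A$ and $D_q$ are nondecreasing in $\theta$, so Propositions 3.2 and 3.4 give all the lower bounds. Since $\lambda/\lambda_*\to1$, Proposition 3.1 gives the upper bound on $A(\theta)$ for $\theta<1/2$, and Proposition 3.3 gives the upper bound on $D_q(\theta)$.

For $1/2\le\theta<1$, put $\vartheta=2\theta\lambda_*/\lambda-1=2\theta-1+o(1)$. This lies in $[0,1]$ for large $\Lambda$. Take the weighted geometric mean of Proposition 3.1 and Proposition 3.3 with $q=2$:

$$W_2(\Phi_t\mu,p^*)\le\big(\rho e^{-\lambda t/2}\big)^{1-\vartheta}\big(e^{(1/2+o(1))H}e^{-\lambda t}\big)^{\vartheta}W_2(\mu,p^*).$$

The factor on the right is $e^{(\theta-1/2+o(1))H}e^{-\theta\lambda_*t}$, as required.

To place the examples in dimension $d$, add $(x_2^2+\dots+x_d^2)/2$ to the rescaled potential, and take the product of each initial law with the standard Gaussian. The range of $x-\nabla U(x)$ still has diameter at most $\rho$, so (A3) holds as in (3.3). The Wasserstein distances are unchanged. ∎

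The theorem leaves the endpoint $\theta=1$ undecided, and at $\theta=1/2$ it gives only $A(1/2)=e^{o(\Lambda)}$.

## References

[1] Eberle A. Reflection couplings and contraction rates for diffusions. Probab. Theory Related Fields, 2016, 166: 851–886.

[2] Chen M F, Wang F Y. Estimation of spectral gap for elliptic operators. Trans. Amer. Math. Soc., 1997, 349: 1239–1267.

[3] Cheng X, Chatterji N S, Abbasi-Yadkori Y, Bartlett P L, Jordan M I. Sharp convergence rates for Langevin dynamics in the nonconvex setting. arXiv:1805.01648.

[4] Luo D, Wang J. Exponential convergence in $L^p$-Wasserstein distance for diffusion processes without uniformly dissipative drift. Math. Nachr., 2016, 289: 1909–1926.

[5] Huang J H. Sampling with Langevin dynamics in non-convex setting. J. of Math. (PRC), 2022, 42(2): 121–128.

[6] Wang F Y. Exponential contraction in Wasserstein distances for diffusion semigroups with negative curvature. arXiv:1603.05749.

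[7] Monmarché P. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773.

[8] Lu Y. Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.

[9] Wang F Y. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. Probab. Theory Related Fields, 1997, 109: 417–424.

[10] Peyre R. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM Control Optim. Calc. Var., 2018, 24: 1489–1501.

[11] Kuwada K. Duality on gradient estimates and Wasserstein controls. J. Funct. Anal., 2010, 258: 3758–3774.

[12] Borell C. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975, 30: 207–216.

[13] Pisier G. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math., 1986, 1206: 167–241.

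[14] Conforti G. Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton–Jacobi–Bellman equations. Ann. Appl. Probab., 2023, 33: 4608–4644.

[15] Chen H B, Chewi S, Niles-Weed J. Dimension-free log-Sobolev inequalities for mixture distributions. J. Funct. Anal., 2021, 281: 109236.
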